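\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{The Price of Elementwise Learning-Rate Decay in Unconstrained Convex Optimization: Sharp Rates for an Energy-Based Scheduler and a Doubly Exponential Lower Bound for AdaGrad}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Vector Auxiliary Variable (VAV) method and AdaGrad let the learning rate of each coordinate decay on its own. We show that on convex problems without projection this can be far worse than letting one shared learning rate decay. We first study the energy-based scheduler of VAV, without relaxation and in the limit of a large energy shift, where it stops by itself after about $T$ steps. Assume that the stochastic gradient entries are bounded and have second moments bounded below. With optimal tuning, the final iterate has the minimax error $T^{-1/2}$ if there is one energy variable, and worst-case error of exact order $T^{-1/3}$ if there is one per coordinate. Next, diagonal AdaGrad with any fixed parameters can stay a constant above the minimum for a number of steps that is doubly exponential in the dimension, although the gradients and the initial distance are at most one. This happens with exact subgradients of a polyhedral function, and with bounded noise on a smooth function. Finally, for subgradient flow in which each learning rate decreases by a total factor of at most $K$, the optimal dimension-free convergence exponent is $2\sqrt K/(K+1)$ instead of $1$.
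\end{abstract}

\section{Introduction}
A learning rate that decays in response to the observed gradients spares the user from designing a schedule. Zhang, Moya and Lin \cite{zml} obtain such a rule from an auxiliary variable that obeys an energy dissipation law. Their VAV method keeps one auxiliary variable per coordinate, and their scheduler lowers the learning rate as the energy runs out. The scheduler is supported by experiments only. Their theory treats a single auxiliary variable, with a remark that the vector case is similar up to factors of the dimension.

This paper asks whether the scheduler stops at a statistically optimal point, and whether the passage from one auxiliary variable to many is harmless. For convex objectives, the scalar scheduler is optimal in the regime we study. The elementwise one is not, and the comparison leads to lower bounds for other elementwise rules, including AdaGrad.

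\subsection{Problem Setting}
Let $f:\R^n\to\R$ be convex with a minimizer $x^*$, and write $f^*=f(x^*)$. We consider
\begin{equation}\label{eq:sgd}
x_{t+1,i}=x_{t,i}-\gamma_{t,i}\,g_{t,i},\qquad i=1,\dots,n,
\end{equation}
where $g_t$ is an unbiased estimate of a subgradient at $x_t$ and each $\gamma_{t,i}$ is non-increasing in $t$. There is no projection. A rule is \emph{scalar} if $\gamma_{t,i}$ does not depend on $i$, and \emph{elementwise} otherwise. The norm $\|\cdot\|$ is Euclidean, $R$ bounds $\|x_0-x^*\|$, and $G$ bounds $\|g_t\|$. The minimax error for $T$ stochastic gradients is of order $GR/\sqrt T$ \cite{ny}.

\subsection{Previous Works}
The scalar auxiliary variable (SAV) method was introduced for gradient flows in \cite{sav}. Its use as an optimizer, in scalar and elementwise form, goes back to \cite{aegd}.

The last iterate is well understood for scalar schedules. Standard ones lose a logarithmic factor \cite{sz,harvey}, and every schedule fixed without knowledge of the horizon loses $\sqrt{\log T}$ \cite{ks}. A suitable decay to zero at a known horizon loses nothing \cite{jain,zg,lz}. A linear decay shared by all coordinates can also be applied on top of any online learner \cite{defazio}. The last iterate of scalar AdaGrad is studied in \cite{preo}. Our upper bounds adapt the moving comparator of \cite{zg,lz} to coordinates that stop at different random times.

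The classical bounds for diagonal AdaGrad in the form \eqref{eq:sgd} involve the diameter of the domain or $\max_t\|x_t-x^*\|_\infty$ \cite{duchi,ms}. For scalar AdaGrad the initial distance suffices, up to logarithms \cite{ak}. For the diagonal method, unconstrained guarantees are known with exact gradients of smooth functions \cite{tp,lnen}. Decaying step sizes can give linear regret on unbounded domains \cite{op}, but that construction changes the loss over time, whereas ours uses one fixed function. Variable-metric theory \cite{cv} controls the distance to $x^*$ through the sum over time of the largest relative change of the metric. This gives a factor $K^n$ when $n$ learning rates each fall by a factor $K$.

\subsection{Our Contribution}
The three results correspond to three amounts of decay.
\begin{itemize}
\item \textbf{Decay to zero in finite time.} For the limiting scheduler of Section~\ref{sec:method}, under (A.1)--(A.3) below, we find the worst-case error of the elementwise version up to constants, for every initial learning rate. Its best value is $\Theta(T^{-1/3})$, against $\Theta(T^{-1/2})$ for the scalar version. We obtain the exponent for every power-law decay (Theorem~\ref{thm:scheduler}).
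\item \textbf{Decay to zero in the limit.} For fixed parameters, unprojected diagonal AdaGrad can have constant error throughout $T$ steps in dimension $O(\log\log T)$ (Theorem~\ref{thm:adagrad}). The diameter in its classical bound therefore cannot be replaced by the initial distance, even at the cost of a factor exponential in $n$.
\item \textbf{Decay by a bounded factor.} In continuous time, prescribed elementwise decay by a factor $K$ changes the dimension-free exponent from $1$ to exactly $2\sqrt K/(K+1)$ (Theorem~\ref{thm:flow}).
\end{itemize}

\section{The Energy-Based Scheduler}\label{sec:method}
Let $F_t=\sqrt{f(x_t;\xi_t)+c}$, where $f(x_t;\xi_t)$ is the mini-batch loss and $c$ is a constant shift. Without the relaxation step, the VAV equations of \cite{zml} can be solved to give
\[
r_{t+1,i}=\frac{r_{t,i}}{1+\eta g_{t,i}^2/(2F_t^2)},\qquad
x_{t+1,i}=x_{t,i}-\eta\,\frac{r_{t+1,i}}{F_t}\,g_{t,i}.
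\]
The scheduler replaces $\eta$ by $d=\sqrt{r^2-c}$ once $d$ is below the default learning rate. We apply it to each component from the first step, and set $d=0$ once $r^2\le c$. As $c\to\infty$ with $d$ fixed, $r/F\to1$ and the scheme becomes
\begin{equation}\label{eq:limit}
x_{t+1,i}=x_{t,i}-d_{t,i}g_{t,i},\qquad d_{t+1,i}^2=\big(d_{t,i}^2-d_{t,i}g_{t,i}^2\big)_+ .
\end{equation}
Until it vanishes, the energy $d^2$ loses exactly $(x_{t+1,i}-x_{t,i})^2/d_{t,i}$ per step, and $d$ loses between $g^2/2$ and $g^2$. The scheduler is thus a linear decay in which time is measured by accumulated squared gradients.

\section{Discussion of the Algorithm}
\subsection{Baseline Algorithm}
We analyze a family that contains \eqref{eq:limit}. A \emph{clock map} is a continuous function $\Omega$ on $[0,\infty)\times[0,1]$ with
\begin{equation}\label{eq:clock}
(u-v)_+\le\Omega(u,v)\le(u-v/2)_+ .
\end{equation}
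We call $u$ the \emph{clock}; it measures the time that remains.

\begin{algorithm}[h]
\caption{Energy-based scheduler}\label{alg}
\begin{algorithmic}
\State \textbf{Input:} $x_0$, learning rate $\eta$, budget $T$, power $q$, bound $G$, clock map $\Omega$.
\State Set $u_{0,i}=T$ for all $i$.
\For{$t=0,1,\dots$, until all clocks are zero}
\State Take the step \eqref{eq:sgd} with $\gamma_{t,i}=\eta\,(u_{t,i}/T)^q$.
\State Set $v_{t,i}=n g_{t,i}^2/G^2$ and $\bar v_t=\frac1n\sum_i v_{t,i}$.
\State Set $u_{t+1,i}=\Omega(u_{t,i},v_{t,i})$ (elementwise) or $\Omega(u_{t,i},\bar v_t)$ (scalar).
\EndFor
\State \textbf{Output:} the final iterate $x_\infty$.
\end{algorithmic}
\end{algorithm}

\subsection{The Role of the Parameters}
\begin{itemize}
\item \textbf{$q$ and $\Omega$:} Scheme \eqref{eq:limit} is the case $q=1$, $\Omega(u,v)=\sqrt{(u^2-uv)_+}$ and $u=nd/G^2$. The case $q=2$ ends quadratically, as a cosine schedule does.
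\item \textbf{$\eta$ and $T$:} In \eqref{eq:limit} both are determined by the initial energy. We allow them to be tuned separately. Under (A.3) below, each coordinate is updated at least $T$ times and $O(T)$ times in expectation.
\end{itemize}

\section{Theoretical Analysis}
We begin with Algorithm~\ref{alg}. Let $\mathcal F_t$ be the history before $g_t$ is drawn; the law of $g_t$ may depend on it. We assume the following.
\begin{enumerate}
\item[(A.1)] \textbf{Convex Lipschitz objective:} $f$ is convex, $\|x_0-x^*\|\le R$, and $|f(x)-f(y)|\le Gn^{-1/2}\|x-y\|_1$.
\item[(A.2)] \textbf{Unbiased subgradients:} $\E[g_t\mid\mathcal F_t]\in\partial f(x_t)$.
\item[(A.3)] \textbf{Bounded and persistent entries:} $v_{t,i}\le1$ and $\E[v_{t,i}\mid\mathcal F_t]\ge\theta$ for all $t$ and $i$.
\end{enumerate}
Assumption (A.3) makes all clocks run at comparable speeds. It excludes the trivial failure in which one coordinate uses up its energy long before the others.

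\begin{theorem}\label{thm:scheduler}
Fix $q>0$ and $\theta\in(0,1/16]$. There is a constant $C=C(q,\theta)$ such that the following holds for every clock map, all $G,R,\eta>0$ and all $T\ge C$. Put $B=\min\{GR,\,R^2/(\eta T)\}$.
\begin{enumerate}
\item[(i)] Under (A.1)--(A.3), the scalar scheduler satisfies
\[\E f(x_\infty)-f^*\le C\big(B+\eta G^2\big).\]
\item[(ii)] Under (A.1)--(A.3), the elementwise scheduler satisfies
\[\E f(x_\infty)-f^*\le C\big(B+\eta G^2\,T^{1/(q+2)}\big).\]
\item[(iii)] On some problem satisfying (A.1)--(A.3), with polyhedral $f$ and $n\le CT^{1/(q+2)}$, the elementwise scheduler satisfies
\[\E f(x_\infty)-f^*\ge C^{-1}\big(B+\eta G^2\,T^{1/(q+2)}\big).\]
\end{enumerate}
\end{theorem}

The best $\eta$ gives $GR\,T^{-1/2}$ in the scalar case and $GR\,T^{-(q+1)/(2q+4)}$ in the elementwise case. The second exponent is $1/3$ for linear decay and $3/8$ for quadratic decay.

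The lower bound comes from the order in which coordinates stop. Noise in a coordinate that is still moving can push another coordinate uphill, at a cost of order $\eta G^2$. If the second coordinate stops at that moment, the cost becomes permanent. This can be repeated $T^{1/(q+2)}$ times. The proof is in Appendices~\ref{app:upper} and~\ref{app:lower}.

One might hope to avoid the problem by never stopping. The standard rule of this kind is diagonal AdaGrad,
\begin{equation}\label{eq:ada}
\gamma_{t,i}=\eta\Big(b^2+\sum_{s\le t}g_{s,i}^2\Big)^{-1/2},
\end{equation}
where a coordinate does not move while the bracket is zero. Assumptions (A.1)--(A.3) are not used from here on.

\begin{theorem}\label{thm:adagrad}
There is an absolute constant $c_0>0$ with the following property. Let $G,R,\eta>0$, $b\ge0$ and $J\in\mathbb N$, and put
\[
\varepsilon_0=\frac{c_0\,GR}{\max\{1,\ \eta/R,\ \eta b/(GR)\}},\qquad T_J=2^{(3/2)^{J-1}-1}.
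\]
There are two convex problems on $\R^{2J}$, both with $\|x_0-x^*\|\le R$ and $\|g_t\|\le G$, on which \eqref{eq:sgd} with \eqref{eq:ada} behaves as follows.
\begin{enumerate}
\item[(i)] The function is a maximum of affine functions, $g_t$ is the gradient of any active one, and $f(x_t)-f^*\ge\varepsilon_0$ for all $t\le T_J$.
\item[(ii)] The function is $(G/R)$-smooth, and $g_t$ is unbiased with a law that depends only on $x_t$. With probability one, $f-f^*\ge\varepsilon_0$ on the convex hull of $\{x_t:t\le T_J\}$.
\end{enumerate}
\end{theorem}

For the usual choice $\eta=R$ and $b\le G$, the error is $c_0GR$. Part (ii) covers every weighted average of the iterates. For comparison, let $b>0$ and replace $g_{s,i}^2$ by $\|g_s\|^2$ in \eqref{eq:ada}. With exact subgradients, telescoping $\|x_t-x^*\|^2$ then gives, in every dimension,
\[
\min_{t<T}f(x_t)-f^*\le\frac{R^2+\eta^2\log(1+TG^2/b^2)}{2\eta T}\sqrt{b^2+TG^2}.
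\]

In the proof (Appendix~\ref{app:ada}), a pair of coordinates at distance $\rho$ from its optimal value receives oscillating gradients, so its learning rate becomes small. While it returns slowly, it pulls a fresh pair, whose learning rate is still large, out to distance about $\rho^{3/2}$. The fresh pair then takes over its role. The decreases in $f$ over all these stages have a small sum.

Finally, suppose that the learning rates stay within a factor $K$ of their initial value. This is the kind of control that a lower bound on the auxiliary variables provides. We consider absolutely continuous solutions of
\begin{equation}\label{eq:flow}
\dot x(t)=-\Gamma(t)g(t),\qquad g(t)\in\partial f(x(t)),\qquad \Gamma(t)=\operatorname{diag}(\gamma_i(t)).
\end{equation}
A scalar $\Gamma\ge1/K$ only changes the time variable, so its error is at most $KR^2/(2t)$.

\begin{theorem}\label{thm:flow}
Let $K>1$ and $\kappa=2\sqrt K/(K+1)$. Write $\Delta=f(x(0))-f^*$ and $R=\|x(0)-x^*\|$, and suppose $\Delta>0$.
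\begin{enumerate}
\item[(i)] If $f$ is convex and all $\gamma_i(t)\in[1/K,1]$, then
\[f(x(t))-f^*\le\Delta\Big(1+\frac{\Delta t}{\kappa KR^2}\Big)^{-\kappa}.\]
\item[(ii)] For every $\kappa'\in(\kappa,1)$ there are constants $\Delta,R,C$ such that the following holds for every $T\ge2$. Some polyhedral convex problem with these $\Delta,R$ and with $n\le C\log T$, and some non-increasing schedules $\gamma_i(t)\in\{1,1/K\}$, give $f(x(T))-f^*\ge T^{-\kappa'}/C$.
\end{enumerate}
\end{theorem}

Dividing each learning rate by ten, once and at different times, can thus lower the exponent from $1$ to about $0.575$. Since $n=O(\log T)$ suffices, any bound of the form $C(n,K)R^2/t$ must have $C(n,K)$ at least exponential in $n$. The proof is in Appendix~\ref{app:flow}.

\section{Discussion of the Results}
\subsection{Interpreting the Results}
\begin{itemize}
\item \textbf{Decay can hurt.} A tuned constant learning rate has last-iterate error $O(GR\sqrt{\log T/T})$ \cite{lz}. The scalar scheduler removes the logarithm, whereas the elementwise scheduler replaces it by a power of $T$.
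\item \textbf{The cause is the lack of synchronization.} Fixed per-coordinate multipliers combined with one shared decay amount to a scalar method in rescaled variables. All three lower bounds use changes in the ratios between learning rates.
\end{itemize}

\subsection{Limitations}
\begin{itemize}
\item \textbf{Scope.} Theorem~\ref{thm:scheduler} does not cover finite $c$ or the relaxation step of VAV. Theorem~\ref{thm:adagrad} does not concern projected or dual-averaging AdaGrad. The schedules in Theorem~\ref{thm:flow}(ii) are prescribed and are not generated by an optimizer. The convergence theorem in \cite{zml} is about gradient norms and is not contradicted.
\item \textbf{Constants.} These are worst-case statements with unoptimized constants, and $c_0$ is very small. We do not claim a matching upper bound for Theorem~\ref{thm:adagrad}.
\end{itemize}

\section{Conclusion}
Under (A.1)--(A.3), a single dissipating energy yields a self-terminating schedule with a minimax-optimal final iterate. One energy per coordinate gives a strictly worse exponent, which we have determined. Elementwise decay also lowers the exponent of subgradient flow, and it can delay unprojected AdaGrad for a doubly exponential time. Convex guarantees for a scalar rule therefore need not carry over to its vector version, even with polynomial factors of the dimension.

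\appendix
\section{Proofs}

\subsection{Upper Bounds for the Scheduler}\label{app:upper}
Here $C$ denotes constants that depend only on $q$ and $\theta$. By \eqref{eq:clock}, an input $v\le1$ lowers a clock by at most $1$. It either lowers the clock by at least $v/2$ or sends it to zero. Together with (A.3), this gives the following fact.
\begin{enumerate}
\item[(F)] From the first time a clock is at most $u$ until it reaches zero, its inputs sum to at most $2u+1$. The expected number of these steps is at most $(2u+1)/\theta$.
\end{enumerate}
In particular, the path length $S=\sum_t\|x_{t+1}-x_t\|_1$ is integrable.

\subsubsection*{Stage I: Some early iterate is good}
Put $w_t=(1-t/T)^q$ for integers $0\le t<T$. Since $u_{t,i}\ge T-t$ and $u_{t+1,i}\ge u_{t,i}-1$, the ratio $w_t/\gamma_{t,i}$ is non-increasing in $t$. Multiply the identity
\[
g_{t,i}(x_{t,i}-x_i^*)=\frac{(x_{t,i}-x_i^*)^2-(x_{t+1,i}-x_i^*)^2}{2\gamma_{t,i}}+\frac{\gamma_{t,i}g_{t,i}^2}{2}
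\]
by $w_t$ and sum over $t$ and $i$. By (A.2),
\[
\sum_{t<T}w_t\big(\E f(x_t)-f^*\big)\le\frac{R^2}{2\eta}+\frac{\eta G^2}2\sum_{t<T}w_t .
\]
We have $\sum_{t<T}w_t\ge T/(q+1)$ and $f(x_0)-f^*\le GR$. Hence some deterministic time $s$ satisfies
\begin{equation}\label{eq:early}
\E f(x_s)-f^*\le C(B+\eta G^2).
\end{equation}

\subsubsection*{Stage II: From that iterate to the final one}
\begin{lemma}\label{lem}
Let $1\le\ell<T$ and $\tau_i=\min\{t:u_{t,i}\le\ell\}$. Let $\beta_t$ be $\mathcal F_t$-measurable and lie between two positive constants. Suppose that
\begin{equation}\label{eq:beta}
\frac{\beta_{t+1}}{(1+\beta_{t+1})^2\,\gamma_{t+1,i}}\le\frac{\beta_t}{\gamma_{t,i}}\qquad\text{whenever }t+1<\tau_i .
\end{equation}
Then, for every deterministic $s$,
\begin{equation}\label{eq:cost}
\E f(x_\infty)\le\E f(x_s)+\frac{G^2}{n}\sum_i\E\Big[\frac12\sum_{t<\tau_i}\beta_t\gamma_{t,i}v_{t,i}+\frac{\gamma_{\tau_i-1,i}}{2\beta_{\tau_i-1}}+\sum_{t\ge\tau_i}\gamma_{t,i}\Big].
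\end{equation}
\end{lemma}
\begin{proof}
Set $z_s=x_s$. Given $z_t$, form $z_t'$ by replacing coordinate $i$ with $x_{t+1,i}$ for every $i$ with $\tau_i\le t+1$, and put
\[z_{t+1}=\frac{z_t'+\beta_{t+1}x_{t+1}}{1+\beta_{t+1}}.\]
Then $z_t$ is $\mathcal F_t$-measurable, and $z_{t,i}=x_{t,i}$ whenever $\tau_i\le t$. Define
\[
\Phi_t=(1+\beta_t)f(z_t)-\beta_tf(x_t)+\frac{\beta_t}2\sum_{i:\,\tau_i>t}\frac{(x_{t,i}-z_{t,i})^2}{\gamma_{t,i}} .
\]
Convexity gives $(1+\beta_{t+1})f(z_{t+1})-\beta_{t+1}f(x_{t+1})\le f(z_t')$. By (A.1) and \eqref{eq:beta},
\[
\Phi_{t+1}\le f(z_t)+\frac G{\sqrt n}\|z_t'-z_t\|_1+\frac{\beta_t}2\sum_{i:\,\tau_i>t+1}\frac{(x_{t+1,i}-z_{t,i})^2}{\gamma_{t,i}} .
\]
A coordinate with $\tau_i\le t$ contributes at most $G^2\gamma_{t,i}/n$ to the middle term. A coordinate with $\tau_i=t+1$ contributes
\[
\frac G{\sqrt n}|x_{t+1,i}-z_{t,i}|\le\frac{\beta_t(x_{t+1,i}-z_{t,i})^2}{2\gamma_{t,i}}+\frac{G^2\gamma_{t,i}}{2n\beta_t}.
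\]
The squares now range over all $i$ with $\tau_i>t$. Expanding them with \eqref{eq:sgd} yields
\begin{align*}
\Phi_{t+1}-\Phi_t\le{}&\beta_t\big(f(x_t)-f(z_t)-\langle g_t,x_t-z_t\rangle\big)\\
&+\frac{G^2}n\Big(\frac12\sum_{\tau_i>t}\beta_t\gamma_{t,i}v_{t,i}+\sum_{\tau_i=t+1}\frac{\gamma_{t,i}}{2\beta_t}+\sum_{\tau_i\le t}\gamma_{t,i}\Big).
\end{align*}
The first term has nonpositive conditional mean by (A.2). Also $\Phi_s=f(x_s)$, and almost surely $\Phi_t=f(x_\infty)$ for all large $t$. Each $z_{t,i}$ is a convex combination of $x_{s,i},\dots,x_{t,i}$, so $\|x_t-z_t\|_1\le S$. Thus $\Phi_t$ has an integrable lower bound, uniformly in $t$. Sum over $t$ and apply Fatou's lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:scheduler}(i) and (ii)]
In the scalar case, take $\ell=1$ and $\beta_t=2^{q+1}/\max\{u_t,1\}$. If $u_{t+1}>1$, then
\[(u_t/u_{t+1})^{q+1}\le(1+1/u_{t+1})^{q+1}\le1+\beta_{t+1},\]
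which gives \eqref{eq:beta}. For $t<\tau$ we have $\bar v_t\le2(u_t-u_{t+1})$. Moreover,
\[u_t^{q-1}(u_t-u_{t+1})\le(u_t^q-u_{t+1}^q)/\min\{1,q\}.\]
Therefore $\sum_{t<\tau}\beta_t\gamma_t\bar v_t\le C\eta$. The other two terms in the bracket of \eqref{eq:cost} have mean at most $C\eta$, by $u_{\tau-1}\le2$ and (F). With \eqref{eq:early}, this proves (i).

In the elementwise case, take the constant $\beta=(1+1/\ell)^q-1$, which is of order $1/\ell$. If $t+1<\tau_i$, then $\gamma_{t,i}/\gamma_{t+1,i}\le1+\beta$, so \eqref{eq:beta} holds. By (F) and $u_{\tau_i-1,i}\le\ell+1$, the bracket in \eqref{eq:cost} has mean at most
\[C\eta\big(T/\ell+\ell(\ell/T)^q\big).\]
The choice $\ell=T^{(q+1)/(q+2)}$ makes both summands equal to $T^{1/(q+2)}$. With \eqref{eq:early}, this proves (ii).
\end{proof}

\subsection{The Lower Bound for the Elementwise Scheduler}\label{app:lower}
\begin{proof}[Proof of Theorem~\ref{thm:scheduler}(iii)]
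Take $T$ large in terms of $q$, and let $c_q$ denote positive constants depending only on $q$. Let $m$ be the least power of two with $m^{q+2}>384\cdot2^q\,T$, and let $\ell=\lfloor T/m\rfloor$. We use $n=10m-8$ coordinates and start at $x_0=0$. After rescaling $f$ and $\eta$ we may assume $G=\sqrt n$, so that $v_{t,i}=g_{t,i}^2$.

\smallskip\noindent\emph{The objective.} The first $m$ coordinates form a block $x_H$. Let $h_0,\dots,h_{m-1}\in\{\pm1\}^m$ be the rows of a Hadamard matrix, and put $y_j=\frac14\langle h_j,x_H\rangle$. On this block the oracle will always return $\pm h_j/4$ for some $j$. Its coordinates therefore share a deterministic clock with input $1/16$, and a deterministic learning rate $\gamma_t$. Such a step changes $y_j$ by $\mp a_t$, where $a_t=m\gamma_t/16$, and leaves the other $y_{j'}$ unchanged.

Next come $m-1$ groups of eight coordinates. Let $p_j$ be the sum of the coordinates in group $j$, for $1\le j<m$. Group $j$ is assigned the time window $[s_j,s_j+2\ell)$, where $s_j=\lceil2T\rceil+2\ell j$. Put $A_j=a_{s_j}$ and
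\[
f_1(x)=\frac14\sum_{j=1}^{m-1}(p_j)_++\max\Big\{0,\ \max_{1\le j<m}\big(|y_j|-A_j/2-p_j\big)\Big\}.
\]
On the last $m$ coordinates put
\[
f_2(x)=\lambda\sum_i|x_i-R/\sqrt m|,\qquad\lambda=\min\{1,\,R/(6\eta T\sqrt m)\}.
\]
The function $f=f_1+f_2$ satisfies (A.1), with $f^*=0$.

All windows end by time $4T+1$, when the clock of $x_H$ is still at least $T/2$. Within a window this clock falls by at most $T/(8m)$. For large $T$ it follows that
\begin{equation}\label{eq:A}
A_j\ge2^{-q}\eta m/16,\qquad \tfrac78A_j\le a_t\le A_j\quad\text{in window }j.
\end{equation}

\smallskip\noindent\emph{The oracle.} Write $k=t-s_j$ for the offset within window $j$.
\begin{itemize}
\item On $x_H$, return $\pm h_j/4$ with a fair sign at even offsets, and $\operatorname{sign}(y_j)h_j/4$ at odd offsets. Outside all windows return $\pm h_0/4$ with a fair sign.
\item On group $j$ before its window, return four entries $\sqrt v$ and four entries $-\sqrt v$ in uniformly random order. Choose $v\in[1/16,1]$ so that the clock falls by $(T-\ell)/s_j$. This number lies in $[1/16,1/2]$, so $v$ exists by \eqref{eq:clock} and continuity.
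\item On group $j$ from time $s_j$ on, return eight entries $\pm1$ in uniformly random order. Their sum is $0$ at offset $0$, is $-6$ at odd offsets in the window, and is $2$ at all other times.
\item On the last $m$ coordinates, return entries $\pm1$ whose mean is a subgradient of $f_2$.
\end{itemize}
Assumption (A.3) holds by construction. To check (A.2) we follow the trajectory.

\smallskip\noindent\emph{The trajectory.} At time $s_j$, group $j$ has $p_j=0$ and clock $\ell$. Its clock then falls by between $1/2$ and $1$ per step until it vanishes, so it is zero by the end of the window. Let $\gamma_k'$ be its learning rate at offset $k$. This is non-increasing, and
\[\eta\big((\ell-k)_+/T\big)^q\le\gamma_k'\le\eta(\ell/T)^q.\]
The sum $p_j$ gains $6\gamma_k'$ at odd $k$ and loses $2\gamma_k'$ at even $k\ge2$. By the choice of $m$ and \eqref{eq:A}, at all times
\[0\le p_j\le6\eta\ell(\ell/T)^q\le6\eta T/m^{q+1}<A_j/4.\]
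Its final value is at least $4\sum_{k\text{ odd}}\gamma_k'\ge c_q\eta\ell(\ell/T)^q\ge c_q\eta m$.

The variable $y_j$ starts at zero and changes only in window $j$. Suppose $|y_j|\le A_j/8$ at a time $t$ with even offset. The random step makes $|y_j|\ge3A_j/4$, with the sign of that step. The next step undoes it up to $a_t-a_{t+1}$. By \eqref{eq:A} these remainders sum to at most $A_j/8$. By induction, $|y_j|\ge3A_j/4$ at the odd offsets of window $j$, and $|y_j|\le A_j/8$ at all other times.

Consequently $|y_j|-A_j/2-p_j$ is positive at the odd offsets of window $j$ and negative otherwise. The means prescribed above thus form a subgradient of $f_1$. On group $j$, the mean entry is $0$ up to time $s_j$, when $p_j=0$. It is $\frac14-1$ when the $j$th term is active, and $\frac14$ at the remaining times. On $x_H$, the mean is the gradient of the active term, or zero if none is active. This proves (A.2).

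\smallskip\noindent\emph{The error.} With probability one,
\[f_1(x_\infty)\ge\tfrac14\sum_jp_j\ge c_q\eta m^2\ge c_q\eta G^2T^{1/(q+2)}.\]
Each of the last $m$ coordinates stops within $3T$ steps, so $\E x_{\infty,i}\le3\lambda\eta T\le R/(2\sqrt m)$. Hence $\E f_2(x_\infty)\ge\lambda R\sqrt m/2\ge B/12$.
\end{proof}

\subsection{The Lower Bound for AdaGrad}\label{app:ada}
\begin{proof}[Proof of Theorem~\ref{thm:adagrad}]
Rescale so that $G=R=1$. Put
\[
\epsilon=\frac{10^{-11}}{\max\{1,\eta,\eta b\}},\quad \delta=\frac1{120},\quad R_k=2^{(3/2)^{k-1}-1},\quad\delta_k=\delta R_k^{-1/3},\quad\mu_k=\frac{\epsilon}{R_k}.
\]
Then $R_1=1$ and $R_{k+1}=\sqrt2R_k^{3/2}$. Since $R_k\ge2^{(k-1)/2}$, we have $\sum_kR_k^{-1/3}<10$, and so $\sum_k\delta_k<1/12$.

\subsubsection*{Stage I: The two problems}
Write the coordinates as pairs $(p_k,p_k')$, $1\le k\le J$, and define the linear functions
\[y_k=\mu_k(p_k+p_k'),\qquad y_{J+1}=0,\qquad\phi_k=y_k-\delta_ky_{k+1}.\]
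Start at $p_1=p_1'=1/2$ with all other coordinates zero, so that $y_1=\epsilon$. Call a step a \emph{$k$-step} if $g_t$ is the gradient of one of the two functions $\phi_k\pm\frac12(p_k-p_k')$. These gradients have norm at most $1$.

For (i), take
\[f=\max\Big\{0,\ \max_k\big(\phi_k+\tfrac12|p_k-p_k'|\big)\Big\}.\]
For (ii), use the smoothing of \cite{nes} and take
\[f=\max_{\pi\ge0,\ \sum_k\pi_k\le1}\ \sum_k\big(\pi_k\phi_k-\tfrac12\epsilon\delta_k\pi_k^2\big).\]
Its gradient is $\sum_k\pi_k\nabla\phi_k$, with $\pi$ the unique maximizer. The gradient is Lipschitz with constant at most $\sum_k\|\nabla\phi_k\|^2/(\epsilon\delta_k)\le40\epsilon/\delta\le1$. The oracle makes a $k$-step with probability $\pi_k$, using a fair sign, and returns zero with the remaining probability. It is unbiased. In both problems $x^*=0$ and $f^*=0$.

In (ii), the optimality of $\pi$ shows that $\pi_k>0$ implies $\phi_k\ge\max_j(\phi_j-\epsilon\delta_j)$. So in both problems a $k$-step is possible only if
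\begin{equation}\label{eq:eligible}
\phi_k+\tfrac12|p_k-p_k'|\ge\max_j(\phi_j-\epsilon\delta_j).
\end{equation}
The estimates below hold for all choices of signs.

\subsubsection*{Stage II: The effect of $k$-steps}
Only $(k-1)$-steps and $k$-steps affect pair $k$. A $(k-1)$-step raises $y_k$ and adds the same amount to the two accumulators $V,V'$ of the pair, that is, to the brackets in \eqref{eq:ada}. In a $k$-step the entries on this pair are $\mu_k+\frac12$ and $\mu_k-\frac12$, in some order. Hence at the $j$th $k$-step,
\[V,V'\ge j/16,\qquad|V-V'|\le2\mu_kj.\]
That step changes $y_k$ by at most
\begin{equation}\label{eq:retreat}
\eta\mu_k\Big[\mu_k\big(V^{-1/2}+V'^{-1/2}\big)+\tfrac12\big|V^{-1/2}-V'^{-1/2}\big|\Big]\le\frac{40\eta\mu_k^2}{\sqrt j}.
\end{equation}
Put $Q_k=\delta_kR_k^2/(80\eta\epsilon)\ge2R_k$ and $N_k=\lfloor Q_k^2\rfloor\ge Q_k^2/2$. By \eqref{eq:retreat}, the first $N_k$ of the $k$-steps lower $y_k$ by at most
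\begin{equation}\label{eq:total}
80\eta\mu_k^2Q_k=\epsilon\delta_k .
\end{equation}

Now let $k<J$, and suppose that $N_k$ $k$-steps and no $(k+1)$-step have occurred. Each coordinate of pair $k+1$ has then received the entry $-\nu$ exactly $N_k$ times, where $\nu=\delta_k\mu_{k+1}$, and no other nonzero entry. With the convention $1/0=\infty$,
\begin{equation}\label{eq:drag}
\begin{aligned}
y_{k+1}\ge\frac{2\eta\mu_{k+1}N_k\nu}{\sqrt{b^2+N_k\nu^2}}&\ge\eta\mu_{k+1}\min\Big\{\sqrt{N_k},\frac{N_k\nu}b\Big\}\\
&\ge\min\Big\{\frac{\delta R_k^{1/6}}{160},\ \frac{\delta^3}{25600\,\eta b}\Big\}\ge\epsilon.
\end{aligned}
\end{equation}

\subsubsection*{Stage III: The objective stays high}
Define $\lambda_1=\epsilon$ and $\lambda_{k+1}=\lambda_k-3\epsilon\delta_k$, so that all $\lambda_k\in[3\epsilon/4,\epsilon]$. Phase $1$ starts at time $0$. For $k<J$, phase $k$ ends and phase $k+1$ starts at the first time that $y_{k+1}\ge\lambda_{k+1}$. Consider times $t\le T_J=R_J\le N_J$. We claim that at every such time in phase $k$,
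\begin{equation}\label{eq:high}
\phi_k-\epsilon\delta_k\ge\lambda_{k+1},\qquad\text{and no $j$-step with $j>k$ is taken.}
\end{equation}

Assume the claim at all earlier times. When phase $k$ started, $y_k\ge\lambda_k$ and no $k$-step had occurred. At most $N_k$ of them have occurred since. For $k<J$ this follows from \eqref{eq:drag}, and for $k=J$ from $t\le N_J$. By \eqref{eq:total}, $y_k\ge\lambda_k-\epsilon\delta_k$. Since $y_{k+1}<\lambda_{k+1}\le\epsilon$, the inequality in \eqref{eq:high} follows. For $j>k$ we have $p_j=p_j'$, and $\phi_j$ equals $y_{k+1}$ or $0$. Both values are below $\lambda_{k+1}$, so \eqref{eq:eligible} excludes a $j$-step. This proves the claim.

In (i) it gives $f(x_t)\ge\phi_k\ge3\epsilon/4$.

In (ii) it shows that any $j$-step requires $\phi_j\ge3\epsilon/4$. If all the $y$'s are nonnegative, then $y_j\ge\phi_j$ before this step. By \eqref{eq:retreat}, $y_j\ge3\epsilon/4-40\eta\mu_j^2\ge\epsilon/2$ after it. No other step lowers $y_j$. By induction all the $y$'s stay nonnegative, and $y_1\ge\epsilon/2$ at every iterate, hence on their convex hull. Finally, insert $\pi_1=1/2$ and $\pi_{k+1}=\delta_k\pi_k$ in the definition of $f$. The sum $\sum_k\pi_k\phi_k$ telescopes to $y_1/2$, so $f\ge y_1/2-\epsilon\delta/2$ everywhere. Thus $f\ge\epsilon/5$ on the convex hull, and both parts hold with $c_0=10^{-11}/5$.
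\end{proof}

\subsection{Decay by a Bounded Factor}\label{app:flow}
\begin{proof}[Proof of Theorem~\ref{thm:flow}(i)]
Put $z=x-x^*$, $D=\|z\|^2$ and $\varepsilon=f(x)-f^*$, and work while $\varepsilon>0$. For almost every $t$,
\[\dot\varepsilon=-\langle g,\Gamma g\rangle,\qquad\dot D=-2\langle z,\Gamma g\rangle,\qquad\varepsilon\le\langle z,g\rangle.\]
The first identity follows by applying the subgradient inequality on both sides of $t$. From $\langle(I-\Gamma)g,(\Gamma-I/K)g\rangle\ge0$ we get the Kantorovich inequality $\langle g,\Gamma g\rangle\ge\kappa\|g\|\|\Gamma g\|$. For any vector $h$, the eigenvalues of $gh^\top+hg^\top$ are at least $\langle g,h\rangle-\|g\|\|h\|$. So, whenever $\dot D>0$,
\[
\varepsilon\dot D\le-2\langle z,g\rangle\langle z,\Gamma g\rangle\le D\big(\|g\|\|\Gamma g\|-\langle g,\Gamma g\rangle\big)\le-(1/\kappa-1)D\dot\varepsilon .
\]
Hence $D\varepsilon^{1/\kappa-1}$ is non-increasing, and
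\[
-\dot\varepsilon\ge\frac{\|g\|^2}K\ge\frac{\varepsilon^2}{KD}\ge\frac{\varepsilon^{1+1/\kappa}}{KR^2\Delta^{1/\kappa-1}}.
\]
Integration gives the bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:flow}(ii)]
Let $\rho=(\sqrt K-1)/(\sqrt K+1)$. For small $h>0$ put
\[w=e^{-h},\qquad P=e^{\rho h},\qquad\alpha=K(1-Pw),\qquad\beta=P/w-1.\]
As $h\to0$ we have $\alpha/\beta\to\sqrt K$, so we may assume $\alpha>\beta>0$. Let $E=(\alpha-\beta w^2)/(1-w^2)$. Then $E-\alpha=w^2(E-\beta)>0$. Define $\sigma>1$ by either of the equivalent relations
\begin{equation}\label{eq:sigma}
P/(\sigma w)=1-\beta/E,\qquad Pw/\sigma=1-\alpha/E.
\end{equation}

We work first in $\ell_2(\mathbb Z)$. For $k\ge0$ let $x_i^k=P^kw^{|k-i|}$. Let $\Gamma_k$ be diagonal, with entries $1/K$ for $i\le k$ and $1$ for $i>k$. Put $g^k=\sigma^{-k}\Gamma_k^{-1}(x^k-x^{k+1})$. Its entries are $\sigma^{-k}\alpha x_i^k$ for $i\le k$ and $-\sigma^{-k}\beta x_i^k$ for $i>k$. Write $Z_j=E(P^2/\sigma)^j$. Summing geometric series and using \eqref{eq:sigma}, we obtain for integers $u\ge0$
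\[
\langle g^{j-u},x^j\rangle=Z_j\,\frac{1-u\beta/E}{(1-\beta/E)^u},\qquad
\langle g^{j+u},x^j\rangle=Z_j\,(1+u\alpha/E)(1-\alpha/E)^u,
\]
where $u\le j$ in the first formula. By Bernoulli's inequality both are at most $Z_j$. The first equals $Z_j$ for $u=0$ and $u=1$.

Let $J=1+\lceil\log_\sigma T\rceil$ and
\[f(x)=\max\Big\{0,\ \max_{0\le k<J}\langle g^k,x\rangle\Big\},\qquad x^*=0.\]
The $k$th linear function is maximal at $x^k$ and at $x^{k+1}$, hence on the segment between them. The path that traverses this segment at constant speed in time $\sigma^k$, for $k=0,\dots,J-1$, therefore solves \eqref{eq:flow} with $\Gamma=\Gamma_k$. Each learning rate drops at most once.

On the index set $\{i\le0\}$, all the vectors involved are proportional and every $\Gamma_k$ is scalar. The same holds on $\{i\ge J\}$. Replacing each of these sets isometrically by one coordinate gives a problem in dimension $J+1$. Its parameters $\Delta=E$ and $R=\|x^0\|$ do not depend on $T$.

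The path reaches $x^J$ no earlier than time $\sigma^{J-1}\ge T$, and $f$ decreases along it. Thus
\[f(x(T))\ge Z_J=E\sigma^{-\kappa_hJ},\qquad\kappa_h=1-\frac{2\log P}{\log\sigma}.\]
By \eqref{eq:sigma}, $\sigma=(P/w)\big(1+\beta(1-w^2)/(\alpha-\beta)\big)$. As $h\to0$,
\[
\frac{\log\sigma}h\to\rho+1+\frac2{\sqrt K-1}=\rho+\frac1\rho,\qquad\text{so}\qquad\kappa_h\to\frac{1-\rho^2}{1+\rho^2}=\frac{2\sqrt K}{K+1}.
\]
Fix $h$ with $0<\kappa_h<\kappa'$. Since $J\le2+\log_\sigma T$, we conclude that $f(x(T))\ge E\sigma^{-2}T^{-\kappa'}$.
\end{proof}

\end{document}
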